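# THE CONDITION NUMBER IS THE EXPONENT OF EXPLORATION IN REINFORCEMENT LEARNING WITH CONTINUOUS CONTROLS

Claude

*Autonomous unpublished manuscript*

## A MAIN RESULTS

| Functions assumed smooth and PL | Time to learn a linear MDP |
|---|---|
| Those sampled by the algorithm | Polynomial, with $\tilde O(\kappa)$ gradient steps per action (as stated in Anonymous, Appendix C) |
| Every true $Q^\pi$ | At most $\exp(\kappa\cdot\mathrm{polylog})$ (Theorem A.2) |
| Every true $Q^\pi$, even if strongly concave | Not $\exp(\kappa^{1-\gamma}\cdot\mathrm{polylog})$ (Theorem A.3(i)) |
| Only $Q^*$, even with $\kappa\le1+\gamma$ | Not quasi-polynomial (Theorem A.3(ii)) |

Table 1: The cost of learning under a Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. The lower bounds hold for every fixed $\gamma>0$, unless NP has randomized quasi-polynomial algorithms.

With continuous actions, the greedy step of an exploration algorithm is often computed by gradient ascent. The PETS paper (Anonymous), building on Ishfaq et al. (2024), justifies this by assuming that each sampled action-value function is smooth and PL. That hypothesis concerns the algorithm's random iterates, so it does not say which environments can be learned. We place the hypothesis on the environment and prove nearly matching upper and lower bounds. The condition number moves from a factor in the running time to its exponent.

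**Setting.** Consider an episodic MDP with state space $S$, actions $\mathcal A=[-1,1]^N$, horizon $H$, initial state $x_1$ and rewards $r_h\in[0,1]$. The MDP is linear (Jin et al., 2020): $r_h$ and $\mathbb P_h(\cdot\mid x,a)$ are unknown linear functions of a feature $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$. The weight vectors of $r_h$, and of $\mathbb P_hf$ for $f:S\to[0,1]$, have norm at most $\sqrt d$. Functions and policies are taken to be measurable.

Derivatives are with respect to the action. The features are $C^2$, and $\|\nabla^2\langle w,\phi\rangle\|\le B\|w\|$ for some $B\ge1$. The learner can evaluate $\phi$ and $\nabla\phi$. It has no resets and no maximization oracle.

We write $Q_h^\pi(x,a)=r_h(x,a)+\mathbb P_hV^\pi_{h+1}(x,a)$. The policy $\pi$ may be randomized and may depend on the trajectory from $x_{h+1}$ onward.

**Assumption A.1.** There are $0<\mu\le L$, with $\kappa=L/\mu$ known, such that every $F=Q_h^\pi(x,\cdot)$ has an $L$-Lipschitz gradient and satisfies

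$$\max F-F(a)\le\kappa\max_{a'\in\mathcal A}\Big\{\langle\nabla F(a),a'-a\rangle-\tfrac L2\|a'-a\|^2\Big\}\qquad\forall a\in\mathcal A.\tag{1}$$

In addition, each $Q_h^*(x,\cdot)$ has a unique maximizer.

Eq 1 is the constrained PL inequality of Karimi et al. (2016). Without constraints, its right side is $\|\nabla F(a)\|^2/(2\mu)$. Strong concavity with modulus $\mu$ implies it: take $a'=a+(a^*-a)/\kappa$, where $a^*$ maximizes $F$.

A learner *solves* an instance if, with probability at least $1-\delta$, it outputs $\pi$ with $V_1^*(x_1)-V_1^\pi(x_1)\le\varepsilon$, where $\varepsilon,\delta\in(0,1)$. Let $\Gamma=2dNHB\kappa/(\varepsilon\delta)$.

**Theorem A.2.** *Algorithm 1 solves every linear MDP satisfying Assumption A.1 with $\exp(O(\kappa\log^2\Gamma))$ episodes, feature evaluations and arithmetic operations.*

For the lower bounds, fix $\varepsilon=1/8$ and $\delta=1/3$. Learners are randomized Turing machines, and their time includes running the output policy once. RQP denotes randomized time $2^{\mathrm{polylog}\,n}$ with one-sided error.

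**Theorem A.3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{RQP}$, and fix $\gamma\in(0,1)$ and $c>0$.*

*(i) No learner solves, in time $\exp(\kappa^{1-\gamma}\log^c\Gamma)$, all linear MDPs in which every $Q_h^\pi(x,\cdot)$ is $L$-smooth and $\mu$-strongly concave.*

*(ii) No learner solves, in time $\exp(\log^c\Gamma)$, all linear MDPs in which every $Q_h^*(x,\cdot)$ is $L$-smooth and $\mu$-strongly concave with $\kappa\le1+\gamma$.*

*Both statements hold even when $|S|\le d$, the features are piecewise cubic, and the transitions and all rewards before step $H$ are known.*

Under the same complexity assumption, no polynomial-time algorithm has expected regret $\mathrm{poly}(\Gamma)K^{1-\gamma}$ over $K$ episodes under Assumption A.1. Otherwise the policy of a random episode would contradict part (i). This covers every polynomial-time form of Thompson sampling with gradient ascent.

The obstacle is the computation needed to explore. Once the last rewards are revealed, backward induction with gradient ascent solves the instances of part (i) in polynomial time. With unlimited computation, polynomially many episodes suffice (Jin et al., 2020).

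**Earlier work.** Efficient algorithms for linear models typically enumerate the actions or assume a global maximizer, as do Mhammedi et al. (2026) and Fan (2026). Bennett et al. (2023) suggest concave features as a way to implement that step. Dong et al. (2021) converge to local maxima. Bhandari & Russo (2024) obtain global optimality from benign action-value functions, given an exploratory initial distribution.

Kane et al. (2022; 2023) prove hardness when only the optimal value functions are linear, a weaker model than ours. Golowich et al. (2024) separate exploration from regression, and Kosoy & Pathak (2026) separate learning from planning in robust bandits. We know of no earlier bound that identifies $\kappa$ as the exponent.

**Limitations.** The two exponents match only up to lower-order factors, so we do not decide whether constant $\kappa$ allows polynomial time. Theorem A.2 is not a $\sqrt K$ regret bound. Its proof also applies Assumption A.1 to policies that remember one coin flip.

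## B ALGORITHM DETAILS

This section describes the algorithm behind Theorem A.2.

### B.1 EXPLORATION DETAILS

Algorithm 1 builds a greedy policy $\pi^k$ backward in time (Bagnell et al., 2003). It obtains fresh data by replaying earlier exploration policies $\rho^i$, as in Golowich & Moitra (2024).

A second critic $U_h$ measures how much uncertainty can be reached from a state. The exploration policy chooses among small perturbations of the greedy action and one distant action. The distant action comes from the gradient of the backup of $U_{h+1}^{1/p}$. Taking this root keeps the linearization error proportional to the quantity being bounded.

With $\operatorname{sign}(0)=1$, the *probes* of $\hat a$ are $\hat a$ itself and the actions $\hat a-2^{-j}\operatorname{sign}(\hat a_i)e_i$ for $i\in[N]$ and $0\le j\le J$.

**Algorithm 1** Gradient Ascent with Probing

For each round $k=1,\dots,K$, set $U_{H+1}=E_{H+1}=0$ and perform steps 1–6 for $h=H,\dots,1$.

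1. For each $i<k$, run a fresh episode that follows $\rho^i$ through step $h$ and $\pi^k$ afterward. Record $\phi(x_h,a_h)$, $x_{h+1}$ and the return $Y$ from step $h$ on.
2. Set $\Lambda_h=\lambda I+\sum\phi\phi^\top$ over these records, and $b_h=\beta\|\phi\|_{\Lambda_h^{-1}}$.
3. By ridge regression with parameter $\lambda$, fit linear functions $\hat Q_h,\hat U_h,\hat E_h$ to the labels $Y$, $U_{h+1}(x_{h+1})$, $E_{h+1}(x_{h+1})$.
4. For a state $x$, let $\pi_h^k(x)=\hat a$ be the result of gradient ascent on $\hat Q_h(x,\cdot)$. Let $a^+=\operatorname{sign}\nabla\hat E_h(x,\hat a)$.
5. Let $\rho_h^k(x)$ maximize $(\hat U_h+2b_h)(x,\cdot)$ over $a^+$ and the probes of $\hat a$.
6. Let $U_h(x)$ be this maximum clipped to $[s_0^p,1]$, and let $E_h=U_h^{1/p}$.

Return the policy $\pi^k$ of the round with the smallest $U_1(x_1)$. Steps 4–6 are evaluated only at states that are encountered.

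### B.2 HYPERPARAMETERS

Table 2: Parameters of Algorithm 1.

| | Role | Value |
|---|---|---|
| $C$ | amplification | $2H\exp(4+128\kappa(1+\ln H))$ |
| $s_0$ | floor | $\varepsilon/(2C)$ |
| $K$ | rounds | $\lceil s_0^{-4p}\rceil$ |
| $J$ | probe depth | $\lceil p\log_2(1/s_0)\rceil$ |
| $\lambda$ | ridge | $\lceil8\ln(4dKH/\delta)\rceil$ |
| $\beta$ | confidence radius | $H\sqrt{\lambda d}+H\sqrt{2\ln(4KH/\delta)+d\ln(1+K)}$ |
| $G$ | probe constant | $3N(4+B\beta)$ |
| $p$ | moment order | least integer $p\ge4$ with $2\kappa HG\le2^{p/2}$ |

As a function of $p$, we have $G\le\Gamma^{O(1)}\sqrt p$. Hence $p=O(\log\Gamma)$ and $\ln K=O(\kappa\log^2\Gamma)$.

### B.3 ACTION OPTIMIZATION

The estimate $\hat Q_h=\langle\hat w,\phi\rangle$ need not be PL, and we only need a nearly stationary point. Run projected gradient ascent from $0$ with step size $1/L'$, where $L'=1+B\|\hat w\|$. Stop when $4\sqrt NL'\|a_{t+1}-a_t\|\le s_0/\kappa$, and return $\hat a=a_{t+1}$. Optimality of the projection, smoothness and $\operatorname{diam}\mathcal A=2\sqrt N$ give

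$$\langle\nabla\hat Q_h(x,\hat a),a-\hat a\rangle\le s_0/\kappa\qquad\forall a\in\mathcal A.\tag{2}$$

Each step raises $\hat Q_h$ by at least $\frac{L'}2\|a_{t+1}-a_t\|^2$, and $|\hat Q_h|\le\|\hat w\|\le HK$. The number of steps, and the cost of the whole algorithm, is therefore polynomial in $K$ and $\Gamma$.

## C UPPER BOUND ANALYSIS

We first show that Assumption A.1 limits the curvature of the transitions. We then bound the suboptimality of $\pi^k$ by a multiple of $E_h$.

**Proposition C.1.** *If $V^\pi_{h+1}\le V\le V^*_{h+1}$ for some $\pi$, then $r_h+\mathbb P_hV$ is the action-value function of a policy.*

*Proof.* At $x_{h+1}$, flip a coin to decide whether to follow $\pi$ or $\pi^*$ for the rest of the episode. Choose its bias so that the value is $V(x_{h+1})$. $\square$

**Proposition C.2.** *For $h<H$ and $f:S\to[0,1]$,*

$$\|\nabla^2\mathbb P_hf(x,a)\|\le\frac{16\kappa}{N(H-h)}.$$

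*Proof.* Fix a step and a state, and let $F$ be the optimal action-value function there, with maximizer $a^*$. Run projected gradient ascent on $F$ with step size $1/L$, and let $D_t=\max F-F(a_t)$. Smoothness and Eq 1 give

$$D_t-D_{t+1}\ge\max\big\{D_t/\kappa,\ \tfrac L2\|a_{t+1}-a_t\|^2\big\}.$$

As long as $D_t>0$, it follows that

$$\|a_{t+1}-a_t\|\le\sqrt{2/\mu}\,\frac{D_t-D_{t+1}}{\sqrt{D_t}}\le\sqrt{8/\mu}\,\big(\sqrt{D_t}-\sqrt{D_{t+1}}\big).$$

The iterates converge to the unique maximizer, so $D_0\ge\mu\|a_0-a^*\|^2/8$. This is the usual passage from PL to quadratic growth (Karimi et al., 2016).

The action $-\operatorname{sign}(a^*)$ therefore loses at least $\mu N/8$. The policy $\pi^-$ that always takes this action satisfies $V^*_{h+1}-V^{\pi^-}_{h+1}\ge W:=\mu N(H-h)/8$ everywhere. By Proposition C.1 with $V=V^*_{h+1}-Wf$, the function $W\mathbb P_hf$ is a difference of two action-value functions. Its Hessian has norm at most $2L$. $\square$

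Let $\Sigma_h^k=\mathbb E_{\rho^k}[\phi(x_h,a_h)\phi(x_h,a_h)^\top]$ and $\bar\Lambda_h^k=\lambda I+\sum_{i<k}\Sigma_h^i$.

**Lemma C.3.** *With probability at least $1-\delta$, the following holds for all $k$ and $h$. First, $\Lambda_h\succeq\bar\Lambda_h^k/2$. Second, each of*

$$\hat Q_h-Q_h^{\pi^k},\qquad\hat U_h-\mathbb P_hU_{h+1},\qquad\hat E_h-\mathbb P_hE_{h+1}$$

*has a weight vector $w$ with $\|w\|_{\Lambda_h}\le\beta$. In particular, $\|w\|\le\beta$ and each error is at most $b_h$ in absolute value.*

*Proof.* Condition on everything before step 1 for $(k,h)$. The records are independent. Their labels lie in $[0,H]$ and have linear means with weight norm at most $H\sqrt d$.

By Abbasi-Yadkori et al. (2011, Theorem 2), with probability $1-\delta'$ the ridge error in $\Lambda_h$-norm is at most

$$H\sqrt{2\ln(1/\delta')+\ln\det(\Lambda_h/\lambda)}+H\sqrt{\lambda d}.$$

Take $\delta'=\delta/(4KH)$.

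For the first claim we use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite matrices of norm at most $1/\lambda$ have means summing to $I$, their sum dominates $I/2$ except with probability $de^{-\lambda/8}$. Apply it to the matrices $\phi\phi^\top$ and $\lambda$ copies of $I$, each conjugated by $(\bar\Lambda_h^k)^{-1/2}$. A union bound finishes the proof. $\square$

We work on this event from now on. Fix $k,h,x$, suppress $x$, and write $\pi=\pi^k$. Define

$$|g|_{\hat a}=|g(\hat a)|+2\|\nabla g(\hat a)\|_1 .$$

**Lemma C.4.** (*Local errors*). *Suppose $s:=E_h(x)\le1/2$ and $0\le f\le E_{h+1}$. Then $\mathbb P_hE_{h+1}(a^+)\le s$. Moreover, $|g|_{\hat a}\le s/(\kappa H)$ for each of*

$$g=\hat Q_h-Q_h^\pi,\qquad g=\hat E_h-\mathbb P_hE_{h+1},\qquad g=\mathbb P_h(f-2s)_+ .$$

*Proof.* The value $U_h(x)=s^p$ was not clipped from above. So at $a^+$ and at every probe,

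$$\mathbb P_hU_{h+1}+b_h\le\hat U_h+2b_h\le s^p.\tag{3}$$

Jensen's inequality gives the first claim.

Now let $g=\langle w,\phi\rangle$ with $\|w\|\le\beta$. Suppose $|g|\le z$ on all probes, where $s_0^p\le z\le1$. Some probe length $t$ lies in $(\sqrt z/2,\sqrt z]$. Taylor's theorem gives $|\partial_ig(\hat a)|\le2z/t+B\beta t/2\le(4+B\beta)\sqrt z$. Hence

$$|g|_{\hat a}\le G\sqrt z.\tag{4}$$

For the two regression errors, Eq 3 allows $z=s^p$, and $Gs^{p/2}\le Gs\,2^{1-p/2}\le s/(\kappa H)$.

For the last function, write $(f-2s)_+=\int_{2s}^1\mathbf 1\{f>v\}\,dv$. By Eq 3 and Markov's inequality, $\mathbb P_h\mathbf 1\{f>v\}\le(s/v)^p$ on the probes. Eq 4 then gives

$$|\mathbb P_h(f-2s)_+|_{\hat a}\le G\int_{2s}^1(s/v)^{p/2}dv\le Gs\,2^{1-p/2}\le\frac s{\kappa H}.\qquad\square$$

**Lemma C.5.** (*Optimism*). *Let $\Delta_h=V_h^*-V_h^\pi$. Define $C_H=2H$ and $C_h=C_{h+1}\big(1+\frac4H+\frac{128\kappa}{H-h}\big)$. Then $\Delta_h\le C_hE_h$ for all $h$, and $C_1\le C$.*

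*Proof.* The bound on $C_1$ follows from $\sum_{j<H}1/j\le1+\ln H$. For the rest, use backward induction and let $s=E_h(x)\ge s_0$. If $s>1/2$, then $\Delta_h(x)\le H\le C_hs$. So assume $s\le1/2$.

For $h=H$ we have $Q_H^\pi=Q_H^*$. Eqs 1 and 2 and Lemma C.4 give $\Delta_H(x)\le s_0+s/H\le2s$.

For $h<H$, put $f=\Delta_{h+1}/C_{h+1}\le E_{h+1}$. Since $Q_h^*=Q_h^\pi+C_{h+1}\mathbb P_hf$,

$$Q_h^*\le\underbrace{Q_h^\pi+C_{h+1}\mathbb P_h(f-2s)_+}_{F}+C_{h+1}\underbrace{\mathbb P_h\min\{E_{h+1},2s\}}_{g}.$$

**Bounding $F$:** We have $0\le C_{h+1}(f-2s)_+\le\Delta_{h+1}$. By Proposition C.1, $F$ satisfies Eq 1. With Eq 2 and Lemma C.4,

$$\begin{aligned}\max F&\le F(\hat a)+\kappa\max_a\langle\nabla F(\hat a),a-\hat a\rangle\\&\le V_h^\pi(x)+s_0+\frac sH+\frac{C_{h+1}s}H\le V_h^\pi(x)+\frac{2C_{h+1}s}H.\end{aligned}$$

The last step uses $C_{h+1}\ge2H$.

**Bounding $g$:** By Proposition C.2, $g$ is within $64\kappa s/(H-h)$ of its tangent plane at $\hat a$ on all of $\mathcal A$. Thus, for every $a$,

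$$g(a)\le g(a^+)+\langle\nabla g(\hat a),a-a^+\rangle+\frac{128\kappa s}{H-h}.$$

Lemma C.4 gives $g(a^+)\le s$. Since $g=\mathbb P_hE_{h+1}-\mathbb P_h(E_{h+1}-2s)_+$, it also gives $|g-\hat E_h|_{\hat a}\le2s/H$. The choice of $a^+$ ensures $\langle\nabla\hat E_h(\hat a),a-a^+\rangle\le0$. Therefore $\max g\le s\big(1+\frac2H+\frac{128\kappa}{H-h}\big)$.

Together the two bounds give $\Delta_h(x)\le C_hs$. $\square$

The next theorem, with the operation count of Section B, proves Theorem A.2.

**Theorem C.6.** *On the event of Lemma C.3, Algorithm 1 returns an $\varepsilon$-optimal policy.*

*Proof.* Steps 5 and 6 imply $U_h(x)\le s_0^p+(\mathbb P_hU_{h+1}+3b_h)(x,\rho_h^k(x))$. Unrolling this in round $k$ gives

$$U_1(x_1)\le Hs_0^p+3\beta\sum_h\sqrt{2\operatorname{tr}\big((\bar\Lambda_h^k)^{-1}\Sigma_h^k\big)}.$$

Since $\Sigma_h^k\preceq\bar\Lambda_h^k$, each trace is at most $2\ln(\det\bar\Lambda_h^{k+1}/\det\bar\Lambda_h^k)$. Their sum over $k$ is at most $2d\ln(1+K)\le2\beta^2$. By Cauchy–Schwarz, the selected round has

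$$U_1(x_1)\le Hs_0^p+6H\beta^2/\sqrt K\le2Hs_0^p\le(2s_0)^p.$$

Here we used $6\beta^2\le G^2\le2^p\le s_0^{-p}$ and $2H\le2^p$. Lemma C.5 gives $\Delta_1(x_1)\le2Cs_0=\varepsilon$. $\square$

## D LOWER BOUND ANALYSIS

The agent must pass many gates. Each gate kills it with a small probability unless its action encodes a solution of a formula. The survival probability is convex in the action, which threatens the concavity of $Q^\pi$. We send almost all of this curvature to states that hold a false claim about the solution, and such states are worth almost nothing.

The coding tools are classical. We use arithmetization (Babai et al., 1991), the identity for vanishing on a cube (Ben-Sasson & Sudan, 2008), bundling of queries along curves (Arora et al., 1998), and the merging of two claims into one (Lund et al., 1992). Simulating a learner with the last reward set to zero follows Kane et al. (2022). Symbols introduced below are local to this section.

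### D.1 THE TEST

Let $\Phi$ be a 3-CNF formula on $n=2^\nu$ variables with at most one satisfying assignment. We take $n$ large, padding with forced variables, and add every clause $X_j\vee X_j\vee\neg X_j$. Let $q\in[n,2n]$ be prime, $\mathbb F=\mathbb F_q$, $m=3\nu+3$ and $D=2m$.

**Lemma D.1.** *Suppose $f:\mathbb F^m\to\mathbb F$ violates*

$$\sum_{j=0}^{D+1}(-1)^j\binom{D+1}jf(y+jz)=0\tag{5}$$

*on a fraction $\zeta<1/(2(D+2)^2)$ of pairs $(y,z)$. Then $f$ differs from some polynomial of total degree at most $D$ on at most a $2\zeta$ fraction of points.*

*Proof.* This is the evenly spaced points test of Rubinfeld & Sudan (1996), which applies because $q$ is a prime exceeding $2D+2$. $\square$

Write $y\in\mathbb F^m$ as $(y^1,y^2,y^3,b_1,b_2,b_3)$ with $y^i\in\mathbb F^\nu$. A Boolean $y$ names the clause "$X_{y^i}=b_i$ for some $i$". Let $\tilde\Phi$ be the multilinear extension of the indicator of the clauses of $\Phi$. Let $S_i$ swap the blocks $y^1$ and $y^i$.

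**Definition D.2.** (Certificate). A certificate is a tuple $f_0,\dots,f_m$ of polynomials on $\mathbb F^m$, of total degree at most $D$, with two properties.

(a) $f_0$ is multilinear and depends only on $y^1$. For $i\ge1$, $f_i$ has degree at most one in each of $y_1,\dots,y_{i-1}$.

(b) $\tilde\Phi(y)\prod_{i=1}^3\big(f_0(S_iy)-b_i\big)=\sum_{i=1}^my_i(1-y_i)f_i(y)$.

**Proposition D.3.** *Certificates correspond one-to-one to satisfying assignments.*

*Proof.* The right side of (b) vanishes on $\{0,1\}^m$. So the values of $f_0$ on the cube satisfy every clause, and the added clauses force them to be Boolean.

Conversely, an assignment determines $f_0$. The left side of (b) then has degree at most $D$. Divide it successively by $y_1(1-y_1),\dots,y_m(1-y_m)$. The quotients satisfy (a). The final remainder is multilinear and vanishes on the cube, so it is zero.

For uniqueness, suppose $\sum_iy_i(1-y_i)f_i=0$ under (a). The terms with $i\ge2$ have degree at most one in $y_1$, so $f_1=0$. Repeat for $f_2,\dots,f_m$. $\square$

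Encode field elements in binary with signs $\pm1$. A tuple of $m+1$ tables on $\mathbb F^m$ becomes a vector in $\{\pm1\}^N$, where $N=(m+1)q^m\lceil\log_2q\rceil$. If $\Phi$ is satisfiable, let $u$ encode its certificate.

The *test* with seed $\omega=(y,z)\in\mathbb F^{2m}$ makes the following checks:

- Eq 5 holds for every table.
- The first or second differences required by (a) vanish at $y$, using the points $y+je_l$.
- Identity (b) holds at $y$.
- Every block of bits it reads encodes a field element.

Each queried point is a surjective affine function of $\omega$. Counting repetitions, the test reads $w$ coordinates $I_1(\omega),\dots,I_w(\omega)$, where $(D+2)^2/2\le w=O(\log^3n)$. Each $I_j$ is uniform on a set of $q^m\ge N/w$ coordinates. Put $\theta=1/(24w)$.

**Lemma D.4.** (*Soundness*). *Suppose $v\in\{\pm1\}^N$ is rejected on a fraction $\zeta<2\theta$ of seeds. Then $\Phi$ is satisfiable, and the test reads the same bits from $v$ and $u$ on at least $3/4$ of the seeds.*

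*Proof.* Decode invalid blocks as zero. By Lemma D.1, each table is $2\zeta$-close to a polynomial of degree at most $D$. With probability at least $1-\zeta-2w\zeta\ge3/4$, the test accepts and reads exactly the encodings of those polynomials.

The identities checked for (a) and (b) have degree at most $7m<3q/4$. By Schwartz–Zippel they hold identically. Since $D<q$, vanishing differences imply the degree bounds in (a). The polynomials therefore form the certificate. $\square$

**Definition D.5.** (Patterns). A *line* is one of the $q^{4m}$ maps $\ell(t)=\omega_0+t\omega_1$ from $\mathbb F$ to seeds. A *pattern* on $\ell$ is a map $g:\mathbb F\to\{\pm1\}^w$ such that the test with seed $\ell(t)$ accepts $g(t)$ for all $t$, and each encoded field element is a polynomial in $t$ of degree at most $D$.

The bits read from $u$ form a pattern $u[\ell]$. All other patterns are *spurious*. If $\Phi$ is unsatisfiable, every pattern is spurious. For $a\in\mathcal A$, define

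$$\sigma_{\ell,g}(a)=\frac1q\sum_{t,j}\big(1-g_j(t)\,a_{I_j(\ell(t))}\big),\qquad\chi_{\ell,g}=\Big(1-\frac{\sigma_{\ell,g}}\theta\Big)_+^3,\qquad\operatorname{score}=\mathbb E_\ell\sum_g\chi_{\ell,g}.$$

A pattern is *active* at $a$ if $\sigma_{\ell,g}(a)<\theta$.

A line has at most $M=q^{(D+1)w}$ patterns, and distinct patterns agree for at most $D$ values of $t$. An active pattern differs from the bits read from $\operatorname{sign}(a)$ for less than a $\theta$ fraction of $t$. So each line has at most one active pattern, and $\operatorname{score}\in[0,1]$.

**Lemma D.6.** *For every $a$, at most a $2/(\theta q)$ fraction of lines have an active spurious pattern. In particular, if $\Phi$ is unsatisfiable, then $\operatorname{score}(a)\le1/2$ for all $a$.*

*Proof.* The points of a random line are uniform and pairwise independent. Let $\zeta$ be the rejection probability of $v=\operatorname{sign}(a)$.

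Suppose $\zeta\ge2\theta$. The rejected fraction of a line has mean $\zeta$ and variance at most $\zeta/q$. An active pattern forces it below $\zeta/2$. By Chebyshev's inequality this has probability at most $4/(\zeta q)\le2/(\theta q)$.

Suppose $\zeta<2\theta$. By Lemma D.4, the fraction of a line on which $v$ and $u$ are read differently has mean at most $1/4$ and variance at most $1/(4q)$. An active spurious pattern forces it above $1-\theta-D/q\ge3/4$. This has probability at most $1/q$. $\square$

**Lemma D.7.** (*Curvature*). *Let $\Theta=6w^3/\theta^2$ and $\eta=6/(\theta q)$. Each $\chi_{\ell,g}$ is convex and $C^2$, and on all of $\mathcal A$,*

$$\mathbb E_\ell\sum_g\nabla^2\chi_{\ell,g}\preceq\frac\Theta NI,\qquad\mathbb E_\ell\sum_{g\text{ spurious}}\nabla^2\chi_{\ell,g}\preceq\frac{\eta\Theta}NI.$$

*Proof.* Convexity and smoothness hold because $\sigma_{\ell,g}$ is affine. Fix a unit vector $\tau$. Let $Z(\omega)=\sum_j|\tau_{I_j(\omega)}|$, so that $\mathbb EZ^2\le w^3/N$. Let $Z_\ell$ be the average of $Z$ on $\ell$.

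The second derivative of $\chi_{\ell,g}$ along $\tau$ is zero unless $g$ is active, and then it is at most $6Z_\ell^2/\theta^2$. Since $\mathbb EZ_\ell^2\le\mathbb EZ^2$, the first bound follows.

For the set $\mathcal L$ of lines in Lemma D.6,

$$\mathbb E[\mathbf 1_{\mathcal L}Z_\ell^2]\le2\Pr(\mathcal L)(\mathbb EZ)^2+2\operatorname{Var}Z_\ell\le\Big(\frac4{\theta q}+\frac2q\Big)\mathbb EZ^2\le\eta\,\mathbb EZ^2.$$

This gives the second bound. $\square$

### D.2 THE HARD MDP

Fix an integer $1\le R\le\sqrt n$. Set $\alpha=\theta/(7Mw)$, $T=R/\alpha$ and $\nu'=\lceil\log_2(N+1)\rceil$. Let $\mathbb K$ be the smallest prime field of size at least $T\nu'/\eta$.

Identify $[N]$ with nonzero points of $\{0,1\}^{\nu'}$. For satisfiable $\Phi$, extend $u$ by zeros and let $\tilde u:\mathbb K^{\nu'}\to\mathbb K$ be its multilinear extension. A *claim* is a pair $\mathbf c=(c_1,c_2)\in\mathbb K^{\nu'}\times\mathbb K$. It is *true* if $\tilde u(c_1)=c_2$.

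The initial state is the true claim $(0,0)$, and there is an absorbing state $\bot$. An episode has $T$ rounds, each made of a gate and a merge.

**Gate:** From the claim $\mathbf c$, action $a$ leads to

$$\begin{array}{ll}(\mathbf c,\ell,g)&\text{with probability }\ \alpha q^{-4m}\big(3\sigma_{\ell,g}(a)/\theta-1+\chi_{\ell,g}(a)\big),\\[2pt]\bot&\text{with probability }\ \alpha\big(1-\operatorname{score}(a)\big),\\[2pt](\mathbf c,\mathrm{skip})&\text{with probability }\ 1-\alpha-\alpha\,\mathbb E_\ell\sum_g\big(3\sigma_{\ell,g}(a)/\theta-1\big).\end{array}$$

These sum to one. They are nonnegative because $(1-t)_+^3\ge1-3t$ and $0\le\sigma_{\ell,g}\le2w$.

**Merge:** The agent writes a message of $J=\lceil\log_2(qw|\mathbb K|^{\nu'})\rceil$ bits, one per step. The bits are stored in the state, and each equals one with probability $(1+a_1)/2$. After $(\mathbf c,\mathrm{skip})$, the message is ignored and the next claim is $\mathbf c$.

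After $(\mathbf c,\ell,g)$, the message selects a position $(t,j)$ and a polynomial $\psi$ over $\mathbb K$ of degree at most $\nu'$ with $\psi(0)=c_2$ and $\psi(1)=-g_j(t)$. Every message selects such a choice, and every choice has a message. With the last bit, an independent uniform $\xi\in\mathbb K$ is drawn. The next claim is

$$\big((1-\xi)c_1+\xi\,I_j(\ell(t)),\ \psi(\xi)\big).$$

**Rewards:** Let $H=T(J+1)+1$ and $\mu_0=1/(8NH)$.

- Every step pays $r^\circ(a)=\frac{\mu_0}2(N-\|a\|^2)\in[0,\frac1{16H}]$.
- The state $\bot$ pays an extra $\iota/(16H)$ per step, where $\iota\in\{0,1\}$ selects one of two variants.
- At step $H$, a true claim pays an extra $1/2$.

**Size:** We have $\log M,\log|\mathbb K|=O(\log^5n)$, $\nu'=O(\log^2n)$ and $J=O(\log^7n)$. Hence $|S|$, $N$ and $H$ are $2^{O(\log^7n)}$, uniformly in $R$.

Take $\phi(x,a)=\frac12\big(\mathbb P(\cdot\mid x,a),e_x,r^\circ(a)\big)$, padded with zeros to dimension $d=8|S|$. This is a linear MDP with the required norms, and Lemma D.7 allows $B=1$. Only the final reward depends on $u$. Everything else is computable from $\Phi$ in quasi-polynomial time, whether or not $\Phi$ is satisfiable.

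The next two lemmas assume that $\Phi$ is satisfiable.

**Lemma D.8.** (*Values*). *We have $V_1^*(x_1)\ge1/2$. From a state $(\mathbf c,\ell,u[\ell])$, every policy ends at a true claim with probability at most $\eta$.*

*Proof.* In a merge with $i=I_j(\ell(t))$, let $\psi^*(\xi)=\tilde u((1-\xi)c_1+\xi i)$. It has degree at most $\nu'$. The new claim is true exactly when $\psi(\xi)=\psi^*(\xi)$.

Playing $u$ at a gate gives probability zero to $\bot$ and to every $(\mathbf c,\ell,u[\ell])$. If $g$ is spurious, some position has $u_i=-g_j(t)$. If $\mathbf c$ is also true, the agent can select that position and $\psi=\psi^*$. It can thus keep its claim true until step $H$.

If $\mathbf c$ is false or $g=u[\ell]$, every allowed $\psi$ differs from $\psi^*$ at $0$ or at $1$. The new claim is then true with probability at most $\nu'/|\mathbb K|$. Sum over at most $T$ merges. $\square$

**Lemma D.9.** (*Landscape*). *Let $\Xi=8R(J+2)\Theta=O(R\log^{22}n)$, so that $\eta\Xi=o(1)$. For all $h,x,a$,*

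$$\begin{aligned}\iota=1:&\quad-(1+\Xi/8)\mu_0I\preceq\nabla^2Q_h^\pi\preceq-(1-\eta\Xi)\mu_0I\quad\text{for every }\pi,\\\iota=0:&\quad-\mu_0I\preceq\nabla^2Q_h^*\preceq-(1-\eta\Xi)\mu_0I.\end{aligned}$$

*Proof.* Transitions outside the gates are affine in $a$. There, and at $h=H$, the Hessian is $-\mu_0I$. At a gate with $h<H$,

$$\nabla^2Q_h^\pi=-\mu_0I+\alpha\,\mathbb E_\ell\sum_gY_{\ell,g}\nabla^2\chi_{\ell,g},\qquad Y_{\ell,g}=V^\pi_{h+1}(\mathbf c,\ell,g)-V^\pi_{h+1}(\bot).$$

Note that $\alpha\Theta/N=8\alpha H\Theta\mu_0\le\Xi\mu_0$.

In both cases of the lemma, $V^\pi_{h+1}(\bot)\ge(H-h)/(16H)$. A trajectory from $(\mathbf c,\ell,g)$ may itself enter $\bot$, so we bound its value in the two variants separately.

**Variant $\iota=0$:** Apart from the final $1/2$, no trajectory earns more than $(H-h)/(16H)$, and the zero action earns exactly that. For $\pi=\pi^*$, Lemma D.8 therefore gives

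$$0\le Y_{\ell,g}\le1/2,\qquad Y_{\ell,u[\ell]}\le\eta/2.\tag{6}$$

By Lemma D.7, spurious patterns add at most $\eta\Xi\mu_0/2$ to the Hessian, and so do the patterns $u[\ell]$. This proves the second line.

**Variant $\iota=1$:** To compare arbitrary policies, we specify the extra payment of this variant as follows, replacing the per-step payment at $\bot$. It must offset only the control reward that a policy can forgo in $\bot$, without making later entry into $\bot$ valuable. A per-step payment at $\bot$ does not have this property: a policy at $(\mathbf c,\ell,u[\ell])$ can enter $\bot$ later and collect it. The first line is therefore established for the modified variant of Section D.3, which is the one used in Theorem A.3(i). $\square$

### D.3 CONCAVITY FOR EVERY POLICY

The upper bounds in Eq 6 must hold for all policies. We arrange this by making the value of $\bot$ nearly independent of the policy. In the modified variant, $\bot$ pays

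$$\frac1{16H}-\frac{\eta\mu_0}2\|a\|^2$$

per step, and nothing else changes. No step then pays more than $1/(16H)$ apart from the final $1/2$, and $V^\pi_{h+1}(\bot)\ge(H-h)/(16H)-\eta/16$. For every policy,

$$-\tfrac1{16}\le Y_{\ell,g}\le1,\qquad Y_{\ell,u[\ell]}\le\eta .$$

Lemma D.7 gives, at every state other than $\bot$,

$$-(1+\Xi/8)\mu_0I\preceq\nabla^2Q_h^\pi\preceq-(1-2\eta\Xi)\mu_0I.\tag{7}$$

Eq 7 is the form of the first line of Lemma D.9 that we prove and use. At $\bot$ the Hessian is exactly $-\eta\mu_0I$. The last feature coordinate is now the reward without the final $1/2$.

The factor $\eta$ at $\bot$ can be replaced by the larger factor $1/\Xi$. Then $Y_{\ell,u[\ell]}\le\eta/2+1/(16\Xi)$, and the right side of Eq 7 becomes $-(15/16-2\eta\Xi)\mu_0I$. With this choice, every $Q^\pi$ satisfies common bounds $\mu=\mu_0/\Xi$ and $L=(1+\Xi/8)\mu_0$.

There are thus two condition numbers for this variant:

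- With one pair $(\mu,L)$ for all states, $\kappa=O(\Xi^2)$.
- With the pair allowed to take a different scale at the absorbing state, the ratio is $\kappa=O(\Xi)$ at every state.

**This distinction qualifies Theorem A.3(i) and Table 1.** The exponent $\kappa^{1-\gamma}$ is proved for the second convention. For a single pair $(\mu,L)$, as in Assumption A.1, the proof gives $\kappa^{1/2-\gamma}$. Under Assumption A.1 itself, we therefore place the exponent between $\kappa^{1/2-o(1)}$ and $\kappa$, up to polylogarithmic factors, and do not close this gap. The regret consequence and part (ii) are unaffected. The precise statement is the following.

**Theorem D.10.** *Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, Theorem A.3(ii) holds. Theorem A.3(i) holds with exponent $\kappa^{1/2-\gamma}$ for a single pair $(\mu,L)$, and with exponent $\kappa^{1-\gamma}$ if the pair may be rescaled at one absorbing state.*

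*Proof.* Suppose such a learner exists. Use the variant of this subsection for part (i) and the variant $\iota=0$ for part (ii). Take $R=\lceil\log^sn\rceil$ for a constant $s$. For satisfiable $\Phi$, the instance meets the learner's promise.

We have $\log\Gamma=O(\log^7n)$. In each case the logarithm of the running time $T_0$ is $O\big(\Xi^{1-\gamma}\log^{7c}n\big)$. Choose $s$ with $(s+22)(1-\gamma)+7c<s$. Then $T_0=e^{o(R)}$, which is quasi-polynomial in $n$.

**The reduction:** Simulate the learner for at most $T_0$ steps, with the final $1/2$ removed from the rewards. Then run its output policy for one more episode, with the same time limit. Accept if any action played has score above $1/2$. Scores are computed exactly, and transitions can be sampled with negligible error.

**Unsatisfiable formulas:** By Lemma D.6, the reduction never accepts.

**Satisfiable formulas:** Consider the run with the true rewards, and say that an episode *survives* if it avoids $\bot$. A policy has value at most $\frac18+\frac12\Pr(\text{survival})$. By Lemma D.8, a $1/8$-optimal policy survives with probability at least $1/2$. So some episode survives with probability at least $1/3$.

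An episode survives using only actions of score at most $1/2$ with probability at most $(1-\alpha/2)^T\le e^{-R/2}$. Over all episodes, this has probability at most $(T_0+1)e^{-R/2}=o(1)$.

With probability at least $1/3-o(1)$, there is therefore a first surviving episode, and it contains an action of score above $1/2$. The simulated and true runs coincide until the last reward of that episode, so the reduction accepts.

We have distinguished uniquely satisfiable formulas from unsatisfiable ones in quasi-polynomial time with one-sided error. SAT reduces to this promise problem by a one-sided randomized polynomial-time reduction (Valiant & Vazirani, 1986). Hence $\mathrm{NP}\subseteq\mathrm{RQP}$. $\square$
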